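\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,float,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Test}{\textnormal{\textsc{Test}}}

\title{Misspecified Sparse Phase Retrieval below the Quadratic Barrier: Smoothed Signals, High-Precision Rademacher Measurements, and Links with a Polynomial Inverse Branch}
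\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $s$-sparse signal $\bx_*\in\R^n$ from measurements $y_i=f_i(\ip{\ba_i,\bx_*})$, where the link is unknown and possibly random. Existing efficient algorithms for misspecified phase retrieval use order $s^2\log n$ measurements. We get below this barrier when the sampling vectors are Rademacher, the nonzero entries of $\bx_*$ have a bounded density (an exponentially small random perturbation is enough), and the measurements are read to polynomially many binary digits. Suppose that $|\ip{\ba,\bx_*}|=|p(y)|$ with probability at least $\alpha$, for an unknown nonconstant polynomial $p$ of fixed degree. The link is otherwise arbitrary. Then the support can be found in polynomial time from $O(\alpha^{-1}s\log(n/\alpha))$ measurements. A second algorithm allows $p$ to be an unknown combination of $L$ known functions, provided that the identity holds throughout some range of values of $y$ of probability $\alpha$. It uses $O(\alpha^{-1}(Ls+\log(n/\alpha)))$ measurements, and its running time is polynomial in $L$ as well. Under further conditions on the link we also recover the signal. The results do not cover links that add continuous noise to every measurement.
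\end{abstract}

\section{Introduction}

\subsection{Sparse phase retrieval and the quadratic barrier}

In sparse phase retrieval, one observes the magnitudes $|\ip{\ba_i,\bx_*}|$, $i=1,\ldots,m$, of linear measurements of an $s$-sparse vector $\bx_*\in\R^n$. Order $s\log n$ Gaussian measurements determine the signal up to sign. The standard efficient algorithms need order $s^2\log n$ of them \cite{CLM}, and this is still the rate in recent work \cite{XE}. Better rates are known for signals with rapidly decaying or dominant entries \cite{JH,WR}, and for specially designed sampling vectors \cite{IVW}. There is evidence that the square is needed in general. It comes from a reduction from a variant of planted clique in the noisy case \cite{BB}, and from low-degree lower bounds \cite{AV}.

\subsection{Single index models and lattice methods}

The relation between the index $\ip{\ba_i,\bx_*}$ and the measurement is rarely known exactly. This leads to the single index model
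\begin{equation}\label{eq:model}
y_i=f_i(\ip{\ba_i,\bx_*}),\qquad i=1,\ldots,m,
\end{equation}
where the $f_i$ are independent copies of an unknown, possibly random, link $f$. For Gaussian sampling vectors and links correlated with the quadratic function, Neykov, Wang and Liu \cite{NWL} obtained sample complexity $O(s^2\log n)$. For links with less correlation, statistical query algorithms need higher powers of the dimension or the sparsity \cite{DPLB,CWLYW}.

Tan \cite{Tan} showed that Sparse PCA alone attains the rate of \cite{NWL}, up to logarithms. He also extended the guarantee to Rademacher sampling vectors for \emph{admissible} signals, whose nonzero entries all have the same magnitude. His paper ends by asking for larger classes of signals, and for efficient algorithms that beat $s^2$. It records the conjecture of \cite{NWL} that there are none.

Lattice reduction is known to overcome some barriers of this kind when the data are very precise. It solves dense real phase retrieval from $n+1$ measurements \cite{AHSS,SZB}, and from a single measurement when the entries of the signal come from a known discrete set \cite{GKZ}. These algorithms rely on knowing the link, which lets them turn a measurement into an exact equation. One cannot simply estimate the link first: statistical estimates have polynomially small errors, while lattice reduction needs exponentially small ones.

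\subsection{Contributions}

We show that the barrier can be passed without knowing or estimating the link. We work in the Rademacher model of \cite{Tan}, with a smoothed signal in the sense of \cite{ST} and with polynomially many digits of precision.

First, we find the support from $O(\alpha^{-1}s\log(n/\alpha))$ measurements whenever an $\alpha$ fraction of them lie on a curve $|\ip{\ba,\bx_*}|=|p(y)|$, with $p$ a nonconstant polynomial of fixed degree. We know neither the real coefficients of $p$ nor which measurements lie on the curve. No monotonicity, continuity or correlation condition is imposed on the link.

Second, we allow the curve to have a growing number $L$ of unknown parameters, provided that it accounts for all measurements in some range of values. The cost is at most linear in $L$. For fixed $\alpha$, it is therefore below $s^2\log n$ whenever $L=o(s\log n)$.

Third, we estimate the signal. Under a correlation and a Lipschitz condition, PCA on the support does this for signals with small entries. For certain links with an affine piece, including convex ones, we reach any accuracy $\epsilon$ with a number of measurements that does not depend on $\epsilon$.

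To our knowledge, these are the first polynomial-time guarantees below $s^2$ for misspecified phase retrieval with i.i.d.\ sampling entries and signal entries of comparable size.

Several ingredients are borrowed. Using integer relations to expose a hidden integer matrix is the idea of the orthogonal lattice attack of Nguyen and Stern \cite{NS}. Finding polynomial relations by lattice reduction goes back to \cite{KLL}. We control false discoveries by a conditional randomization test \cite{CFJL}, and we use the leave-one-out argument for sample compression \cite{LW}. What is new is a way of combining these that is insensitive to the link.

\subsection{Notation}

The matrix $\mathbf A=(a_{ij})$ has rows $\ba_i$ and columns $\ba^j$, and $\circ$ is the entrywise product. We write $S_i=\ip{\ba_i,\bx_*}$, and $(\ba,S,y)$ for a generic sample. The letters $C$ and $c$ denote positive absolute constants, and $g$ is a standard Gaussian variable. Throughout, $\alpha\in(0,1]$ and $\delta\in(0,1/2)$. Running times count bit operations.

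\section{Main results}

All of our results concern the model \eqref{eq:model} under the following assumption, in which $b\ge1$ is an integer.

\begin{assumption}[Sampling vectors, signal and link]\label{ass:model}
The following three objects are independent.
\begin{enumerate}
\item The vectors $\ba_1,\ldots,\ba_m$ are independent and uniform on $\{\pm1\}^n$.
\item The signal $\bx_*$ vanishes outside a fixed unknown set $I$ of size $s\ge2$. Its restriction to $I$ lies in $[-1,1]^I$ and has a density bounded by $2^b$.
\item The links $f_1,\ldots,f_m$ are independent copies of a jointly measurable random function $f\colon\R\to\R$, with $|f(t)|\le2^b$ for $|t|\le s$.
\end{enumerate}
\end{assumption}

The parameter $b$ affects the precision and the running time, but not the number of measurements. For example, one may take an admissible signal and add independent uniform errors of size $2^{-n}$ to its nonzero entries, with $b=ns$.

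The algorithms know $s$ and $b$, and the parameters $k$, $L$, $\alpha$ and $\delta$ below. They read each measurement rounded down to a multiple of $2^{-B}$. In every theorem, $B$ is at most the stated running time.

Our main condition on the link is the following. There is a nonconstant real polynomial $p$ of degree at most $k$, with coefficients bounded by $2^b$, such that almost surely
\begin{equation}\tag{$P_{k,\alpha}$}\label{ass:P}
\P\{\,|S|=|p(y)|\ \mid\ \bx_*\}\ge\alpha .
\end{equation}
For $k=1$, this covers $\theta|t|+\theta_0$ with unknown gain and offset. It also covers every link that is affine and nonconstant on an interval visited by $S$ with probability $\alpha$, such as clipping, folding or a dead zone. Larger $k$ covers sensors whose inverse response is an unknown polynomial, a standard model in radiometric calibration \cite{MN}. In each case, any fixed fraction less than one of the measurements may be replaced, at random, by an arbitrary noisy function of the index.

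The algorithm uses a deterministic subroutine $\Test(u;U)$, constructed in Section \ref{sec:test}. It looks for a polynomial equation with integer coefficients that determines the number $u$ from the list $U$. For $\xi\in\{\pm1\}^m$, put
\[
T(i,\xi):=\Test\big(y_i;\ (y_h)_{h:\,\xi_h\ne\xi_i}\big).
\]

\begin{algorithm}[H]
\caption{{\sc Support recovery by splitting}}\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE Measurements $y_1,\ldots,y_m$ and sampling matrix $\mathbf A$.
\ENSURE An estimate $\hat I$ of the support.
\STATE Draw $N=\lceil4mn^2/\delta\rceil$ independent uniform vectors $\xi\in\{\pm1\}^m$.
\STATE Call $i$ \emph{trusted} if $T(i,\xi)$ accepts for all $N$ of them.
\STATE Let $\hat I$ be the union of the pairs $\{j,j'\}$, $j\neq j'$, such that $T(i,\ba^j\circ\ba^{j'})$ rejects for some trusted $i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Links with a polynomial inverse branch]\label{thm:main}
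Suppose that Assumption \ref{ass:model} and \eqref{ass:P} hold, and that
\begin{equation}\label{eq:m}
m\ge\frac{C(s+k)}{\alpha}\log\frac{kn}{\alpha\delta}.
\end{equation}
Then Algorithm \ref{alg:split} returns $\hat I=I$ with probability at least $1-\delta$. Its running time is polynomial in $m^{k^2}$, $n$, $b$ and $1/\delta$.
\end{theorem}

The exponent in the running time grows with $k$. We can avoid this when the curve describes all measurements in some range. Let $\phi_1,\ldots,\phi_L$ be known functions bounded by $2^b$ on $[-2^b,2^b]$, and suppose that the numbers $\phi_l(y_i)$ are also available to $B$ digits. Assume that there are an unknown interval $Y$ and an unknown combination $\psi=\sum_l\beta_l\phi_l$, with $\|\beta\|_1\le2^b$, such that almost surely
\begin{equation}\tag{$F_{L,\alpha}$}\label{ass:F}
\P\{y\in Y\mid\bx_*\}\ge\alpha,\qquad\text{and}\qquad|S|=|\psi(y)|\ \text{ whenever }\operatorname{dist}(y,Y)\le2^{-b}.
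\end{equation}

\begin{theorem}[Links with many unknown parameters]\label{thm:family}
Suppose that Assumption \ref{ass:model} and \eqref{ass:F} hold, and that
\[
m\ge\frac C\alpha\Big(Ls+\log\frac n{\alpha\delta}\Big).
\]
Then Algorithm \ref{alg:blocks} returns $\hat I=I$ with probability at least $1-\delta$. It uses $B=O(\alpha ms+b)$ digits, and its running time is polynomial in $m$, $n$ and $b$.
\end{theorem}

Once the support is known, the problem has dimension $s$, and ordinary PCA can replace Sparse PCA. Let $\mathcal T\colon\R\to[-1,1]$ be a known, efficiently computable $1$-Lipschitz function. Put $\bar\bx=\bx_*/\|\bx_*\|_2$ and $F(t)=\E\,\mathcal T(f(\|\bx_*\|_2t))$, where the expectation is over the link only.

\begin{corollary}[Estimation under a correlation condition]\label{cor:pca}
In the setting of Theorem \ref{thm:main} or Theorem \ref{thm:family}, take $m'\ge s+\log(1/\delta)$ further measurements. Let $\hat\bx$ be a leading unit eigenvector of $\sum_i\mathcal T(y_i)(\ba_i\ba_i^T-\mathbf I_n)$, summed over these measurements and restricted to $\hat I$. With probability at least $1-2\delta$, the following holds. If $F$ is $K$-Lipschitz with $K\ge1$, and $\mu:=\operatorname{Cov}(g^2,F(g))>0$, then
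\[
\min_\pm\|\hat\bx\pm\bar\bx\|_2\le\frac C\mu\bigg(K\|\bar\bx\|_\infty^{1/3}+\sqrt{\frac{s+\log(1/\delta)}{m'}}\bigg).
\]
\end{corollary}

The first term is $O(s^{-1/6})$ when the nonzero entries have comparable size and $K$ is bounded. It can be removed for links with an affine piece. Suppose that there are numbers $\theta$ and $\theta_0$, with $|\theta|\ge2^{-b}$ and $|\theta_0|\le2^b$, such that almost surely
\begin{equation}\tag{$A_\alpha$}\label{ass:A}
\P\big\{f(\ip{\ba',\bx_*})=\theta\ip{\ba',\bx_*}+\theta_0\text{ for all }\ba'\in\{\pm1\}^n\text{ with }\|\ba'-\ba\|_0\le4\ \big|\ \bx_*\big\}\ge\alpha .
\end{equation}
It is enough that, with probability $\alpha$, the link equals this affine function within distance $8\|\bx_*\|_\infty$ of $S$. We say that the link has \emph{no parallel piece} if, whenever $0<\eta<1$ and $|z-\theta_0|\ge\sqrt\eta$,
\begin{equation}\label{eq:parallel}
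\E\operatorname{Leb}\{t\in[-s,s]:|f(t)-\theta t-z|\le\eta\}\le2^b\sqrt\eta .
\end{equation}
For $b$ large enough, this holds for a piecewise affine link that uses the slope $\theta$ only once. It continues to hold if some measurements are corrupted by independent additive noise with a bounded density.

\begin{theorem}[Recovery to arbitrary accuracy]\label{thm:exact}
Suppose that Assumption \ref{ass:model} and \eqref{ass:A} hold, that $s\ge4$, and that $m\ge C\alpha^{-1}s\log(n/(\alpha\delta))$. Let $0<\epsilon<1/2$. There is an algorithm, running in time polynomial in $m$, $n$, $b$, $1/\delta$ and $\log(1/\epsilon)$, that outputs $O(\alpha^{-1}\log(1/\delta))$ vectors and has the following guarantees with probability at least $1-\delta$.
\begin{enumerate}
\item If the link has no parallel piece, then one of the vectors is within $\epsilon$ of $\theta\bx_*$.
\item If the link is deterministic and convex, then the longest vector, normalized, is within $\epsilon$ of $\pm\bar\bx$.
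\end{enumerate}
\end{theorem}

The factor $s/\alpha$ is necessary here. A link that equals $t$ with probability $\alpha$, and zero otherwise, supplies only about $\alpha m$ linear equations for $s$ unknowns.

\subsection*{Organization of the paper and idea of the proofs}

Split the samples according to the sign of $a_{ij}a_{ij'}$. If $j$ or $j'$ is outside the support, this split is independent of the measurements. If both are inside, the signal can be moved along a line without changing any measurement on one side, \emph{whatever the link is}. Since the signal has a density, one side then cannot predict a measurement on the curve from the other side to high precision.

It therefore suffices to predict some measurement from a random half of the others, without looking at the sampling vectors. This is possible because eliminating $\bx_*$ and the coefficients of $p$ leaves a determinant of low degree in the measurements.

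Section \ref{sec:proofs} proves Theorems \ref{thm:main} and \ref{thm:family}. It uses the relations constructed in Section \ref{sec:relations} and the test of Section \ref{sec:test}. Appendix \ref{app:lattice} collects facts on lattices, and Appendix \ref{app:signal} proves Corollary \ref{cor:pca} and Theorem \ref{thm:exact}.

\section{Proofs of the support recovery results}\label{sec:proofs}

Both proofs use the following observation. If $j\ne j'$ are not both in $I$, then $\ba^j\circ\ba^{j'}$ is uniform on $\{\pm1\}^m$ and independent of $(y_1,\ldots,y_m)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the test of Proposition \ref{prop:test}, with $\kappa=\lceil C(s+bk+\log(mk/\delta))\rceil$. Call a sample \emph{regular} if $|S_i|=|p(y_i)|$. We exclude four events, each of probability at most $\delta/4$.

\emph{Step 1: no index outside $I$ is selected.} Fix $i$ and a pair $\{j,j'\}\not\subset I$, and condition on the measurements. The $N$ simulated vectors and $\ba^j\circ\ba^{j'}$ are then independent and identically distributed. The probability that $T(i,\cdot)$ rejects the last of them and no other is at most $1/(N+1)$. A union bound gives $\hat I\subset I$ except with probability $mn^2/(N+1)\le\delta/4$.

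\emph{Step 2: a good sample exists.} Condition on $\bx_*$, and let $t=\lceil4(s+k)/\alpha\rceil$. For a sample $(\ba,f)$, let $\pi$ be the conditional probability that $t$ fresh measurements certify its measurement, in the sense of Definition \ref{def:cert}. By Lemma \ref{lem:compress}, among any $t+1$ samples, at most $s+k$ are regular and not certified by the others. Exchangeability gives
\[
\E[\mathbf 1_{\rm regular}(1-\pi)]\le\frac{s+k}{t+1}\le\frac\alpha4 .
\]
Call a sample \emph{good} if it is regular and $\pi\ge1/2$. By Markov's inequality and \eqref{ass:P}, a sample is good with probability at least $\alpha/2$. Hence one of our samples is good, except with probability $e^{-\alpha m/2}\le\delta/4$.

\emph{Step 3: good samples are trusted.} Fix $i$ and one simulated vector $\xi$, and condition on $\bx_*$ and on a good value of sample $i$. Except with probability $e^{-(m-1)/16}$, at least $(m-1)/4$ indices $h$ satisfy $\xi_h\ne\xi_i$. Form $\lfloor(m-1)/(4t)\rfloor$ disjoint groups of $t$ such indices. Independently, each group certifies $y_i$ with probability at least $1/2$. If one group does so, then so does the whole list, and $T(i,\xi)$ accepts by Proposition \ref{prop:test}(a). The probability that some good sample is not trusted is therefore at most $CmNe^{-cm/t}$. This is at most $\delta/4$ by \eqref{eq:m}.

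\emph{Step 4: regular samples detect every pair in $I$.} Fix $i$ and distinct $j,j'\in I$, and condition on $\mathbf A$. Put
\[
\be=a_{ij}\be_j+a_{ij'}\be_{j'},\qquad H=\{h:a_{hj}a_{hj'}\ne a_{ij}a_{ij'}\}.
\]
Then $\ip{\ba_i,\be}=2$, while $\ip{\ba_h,\be}=0$ for $h\in H$. Write $\bx_*=\bx'+\tau\be$ with $\bx'\perp\be$, and fix $\bx'$ and the links. The measurements $(y_h)_{h\in H}$ do not depend on $\tau$.

By Proposition \ref{prop:test}(b), $T(i,\ba^j\circ\ba^{j'})$ can accept only if $y_i$ lies in a set $E\subset[-2^b,2^b]$ of measure at most $2M\eta\le2^{1-\kappa}$ that does not depend on $\tau$. If sample $i$ is also regular, then
\[
\ip{\ba_i,\bx'}+2\tau\in p(E)\cup(-p(E)).
\]
The polynomial $p$ is $k^22^{bk}$-Lipschitz on $[-2^b,2^b]$. So $\tau$ is confined to a set of measure at most $k^22^{bk+1-\kappa}$. By Lemma \ref{lem:line} and a union bound, the probability that the test accepts for some regular $i$ and some pair in $I$ is at most $ms^2k^22^{s+b+bk+1-\kappa}\le\delta/4$.

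Outside these four events, there is a trusted regular sample, and it rejects every pair in $I$. Hence $\hat I=I$. The algorithm calls the test $O(m(N+n^2))$ times, which gives the running time.
\end{proof}

For Theorem \ref{thm:family}, we look for integer vectors that nearly annihilate all of $\phi_1,\ldots,\phi_L$ at once. Such vectors nearly annihilate $\psi$, whatever its coefficients are. A volume bound, as in Siegel's lemma, shows that there are many short ones.

\begin{algorithm}[H]
\caption{{\sc Support recovery by integer annihilators}}\label{alg:blocks}
\begin{algorithmic}[1]
\REQUIRE Measurements $y_i$, values $\phi_l(y_i)$, and sampling matrix $\mathbf A$.
\ENSURE An estimate $\hat I$ of the support.
\STATE Put $w=\lfloor\alpha m/4\rfloor$, $D=8L(s+1)$ and $B=\lceil C(sw+b)\rceil$.
\STATE Sort the rounded measurements, breaking ties by index. Cut the list into consecutive blocks of size $w$, and discard any remainder.
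\STATE For each block $W$, let $\tilde\Phi$ be the rounding of $\Phi=(\phi_l(y_i))_{i\in W,\,l\le L}$. Compute a reduced basis of the lattice $\{(\bq,2^B\tilde\Phi^T\bq):\bq\in\Z^W\}$.
\STATE Let $V_W\subset\R^W$ be the orthogonal complement of the $\bq$-parts of the first $w-D$ basis vectors.
\STATE Let $\hat I$ be the union of the pairs $\{j,j'\}$, $j\ne j'$, such that, for some block $W$, the set $\{i\in W:a_{ij}=a_{ij'}\}$ is exactly the set of zero coordinates of some vector in $V_W$.
\end{algorithmic}
\end{algorithm}

The last step is linear algebra. A set $E$ is the zero set of a vector in $V_W$ if and only if no coordinate outside $E$ vanishes identically on $\{\bv\in V_W:\bv|_E=0\}$.

\begin{proof}[Proof of Theorem \ref{thm:family}]
We may assume that $w\ge10D$. There are at most $5/\alpha$ blocks.

\emph{Step 1: no index outside $I$ is selected.} The space $V_W$ has dimension $D$. The zero set of one of its vectors is determined by a maximal linearly independent family among the corresponding coordinate functionals on $V_W$. The number of zero sets is therefore at most
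\[
\sum_{r\le D}\binom wr\le(ew/D)^D\le2^{w/2}.
\]
The blocks and the spaces $V_W$ depend only on the measurements. Given these, for a pair not contained in $I$, the set in line 5 is a uniformly random subset of $W$. So $\hat I\subset I$ except with probability $5\alpha^{-1}n^22^{-w/2}\le\delta/3$.

\emph{Step 2: some block lies on the curve.} Except with probability $e^{-\alpha m/8}\le\delta/3$, at least $2w$ measurements lie in $Y$. The stretch of the sorted list from the first of them to the last contains a whole block $W$. Every measurement in this block is within $2^{-B}\le2^{-b}$ of $Y$. By \eqref{ass:F}, there is a sign vector $\sigma\in\{\pm1\}^W$ with
\begin{equation}\label{eq:block}
(\Phi\beta)_i=\sigma_i\ip{\ba_i,\bx_*},\qquad i\in W.
\end{equation}

\emph{Step 3: on this block, the short vectors give exact relations.} Since $\|\tilde\Phi\|\le2^{b+1}w$, the lattice has covolume
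\[
\det(\mathbf I_L+2^{2B}\tilde\Phi^T\tilde\Phi)^{1/2}\le2^{2BL}.
\]
By Lemma \ref{lem:lattice}(b), its first $w-D$ reduced basis vectors have length at most $R_1:=2^{w/2+B/(4(s+1))}$. Let $\bq$ come from one of them. Then $\|\bq\|_2\le R_1$, and $\|\Phi^T\bq\|_\infty\le2wR_12^{-B}$ after allowing for rounding. Let $\bz\in\Z^I$ be the restriction of $\sum_{i\in W}q_i\sigma_i\ba_i$ to $I$. By \eqref{eq:block},
\begin{equation}\label{eq:near}
\|\bz\|_\infty\le wR_1,\qquad|\ip{\bz,\bx_*}|\le2^{b+1-B}wR_1 .
\end{equation}
A fixed nonzero $\bz\in\Z^I$ satisfies $\P\{|\ip{\bz,\bx_*}|\le\rho\}\le2^{s+b}\rho$ for all $\rho>0$. So the probability that any nonzero integer vector satisfies \eqref{eq:near} is at most
\[
(6wR_1)^{s+1}2^{2b-B}=(6w2^{w/2})^{s+1}2^{2b-3B/4}\le\delta/3 .
\]
Outside this event, $\bz=0$ for each of the $w-D$ vectors $\bq$. This says that $\sigma\circ\ba^j|_W\in V_W$ for all $j\in I$. For distinct $j,j'\in I$, the vector $\sigma\circ(\ba^j-\ba^{j'})|_W$ then lies in $V_W$ and has the zero set required in line 5. Hence $\hat I=I$.
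\end{proof}

\section{Relations among the measurements}\label{sec:relations}

In this section, we show that regular measurements satisfy polynomial relations. We also record the form in which the density of the signal is used.

Put $R=(2m)^m$, and let $\varepsilon\in(0,1)$ be a parameter, to be fixed in Section \ref{sec:test}. For $1\le r\le k$ and a list $U=(u_1,\ldots,u_\ell)$ with $\ell\le m$, let $\mathcal P_r$ be the set of integer polynomials
\[
P(X,X_1,\ldots,X_\ell)=\sum_{l=0}^rQ_l(X_1,\ldots,X_\ell)X^l,\qquad\deg Q_l\le k^2 .
\]
We identify $P$ with its coefficient vector and write $\|P\|$ for the Euclidean norm of this vector.

\begin{definition}[Certificates]\label{def:cert}
The list $U$ \emph{certifies} the number $u$ if there are $r\in\{1,\ldots,k\}$ and $P\in\mathcal P_r$ such that
\[
\|P\|\le R,\qquad|P(u,U)|\le\varepsilon^r,\qquad|Q_r(U)|\ge\varepsilon^{r-1}.
\]
\end{definition}

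This property is preserved when $U$ is reordered or extended. The last inequality keeps the relation from being trivial in $u$. Allowing $k$ different scales means that we need no nondegeneracy condition on $p$.

\begin{lemma}[Compression]\label{lem:compress}
Let $m\ge s+k+1$, and let $G$ be a set of at most $m$ samples satisfying $|S_i|=|p(y_i)|$. There is a subset $G_0\subset G$ of size at most $s+k$ such that $(y_h)_{h\in G_0}$ certifies $y_i$ for every $i\in G\setminus G_0$.
\end{lemma}

\begin{proof}
We may assume that $G$ is nonempty. Choose signs with $\sigma_iS_i=p(y_i)$, and consider the sign matrix with rows $(\sigma_i\ba_i|_I,1)$, $i\in G$. Keep $\rho\le s+1$ of its columns that form a basis of its column space. For $0\le r\le k$, form $\mathbf W_r$ by appending the columns $(y_i)_{i\in G},\ldots,(y_i^r)_{i\in G}$. Let $\Delta_r$ be the largest absolute value of a minor of $\mathbf W_r$ of order $\rho+r$, with $\Delta_r=0$ if there are too few rows.

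We have $\Delta_0\ge1$, since $\mathbf W_0$ is an integer matrix of full column rank. The equations $p(y_i)=\sigma_i\ip{\ba_i,\bx_*}$ place a nontrivial combination of the $k$ appended columns in the span of the first $\rho$. Hence $\Delta_k=0$.

Let $r\ge1$ be the least index with $\Delta_r<\varepsilon^r$. Then $\Delta_{r-1}\ge\varepsilon^{r-1}$. Let $G_0$ be a set of rows attaining $\Delta_{r-1}$, so that $|G_0|=\rho+r-1\le s+k$.

For $i\in G\setminus G_0$, consider the determinant of $\mathbf W_r$ on the rows $G_0\cup\{i\}$. Regard it as a polynomial $P$ in $y_i$ and $(y_h)_{h\in G_0}$, with the sign entries held fixed. It has degree at most $r$ in $y_i$ and total degree at most $r(r+1)/2\le k^2$. Its coefficients are integers whose absolute values sum to at most $(s+k+1)!\le R$. The coefficient of $y_i^r$ evaluates to $\pm\Delta_{r-1}$, and the value of $P$ is at most $\Delta_r$ in absolute value. Thus $P$ is a certificate.
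\end{proof}

\begin{lemma}[Moving the signal along a line]\label{lem:line}
Condition on $\mathbf A$. Let $\be=\pm\be_j\pm\be_{j'}$ with distinct $j,j'\in I$, and write $\bx_*=\bx'+\tau\be$ with $\bx'\perp\be$. Let $\mathcal E$ be an event determined by $\bx_*$ and the links. Suppose that, for every $\bx'$, the set of $\tau$ for which $\bx_*\in[-1,1]^I$ and $\mathcal E$ holds has expected Lebesgue measure at most $\rho$, the expectation being over the links. Then $\P(\mathcal E)\le2^{s+b}\rho$.
\end{lemma}

\begin{proof}
Parametrize $\bx'$ by its $s-1$ coordinates in $I\setminus\{j'\}$, all of which lie in $[-1,1]$. The change of variables to $(\bx',\tau)$ has Jacobian $2$, so the density in these variables is at most $2^{b+1}$. The signal is independent of $\mathbf A$ and the links, so the claim follows from Fubini's theorem.
\end{proof}

\section{Detection of relations}\label{sec:test}

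It remains to construct the test. Lattice reduction only approximates short vectors, so the test may accept when there is no certificate. We show that acceptance still confines $u$ to a very small set.

\begin{proposition}[The test]\label{prop:test}
Given positive integers $m\ge2$, $k$, $b$ and $\kappa$, there are parameters $\varepsilon$, $B$, $M\ge1$ and $\eta\ge2^{-B}$, with $M\sqrt\eta\le2^{-\kappa}$, and a deterministic procedure $\Test$ with the following properties. Its input is a pair $(\tilde u,\tilde U)$ of multiples of $2^{-B}$, approximating to within $2^{1-B}$ a number $u$ and a list $U$ of at most $m$ numbers, all bounded by $2^{b+1}$. Both $B$ and the running time are polynomial in $m^{k^2}$, $b$ and $\kappa$.
\begin{enumerate}
\item[(a)] If $U$ certifies $u$, then the test accepts.
\item[(b)] If the test accepts, then $u$ is within $\eta$ of one of at most $M$ real numbers that depend only on $\tilde U$.
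\end{enumerate}
\end{proposition}

\begin{proof}
Each $\mathcal P_r$ is a free abelian group of rank at most $\Gamma:=(k+1)(m+1)^{k^2}$. Put
\[
\lambda=2^{\Gamma+1}R,\qquad\Lambda=(3\lambda)^\Gamma,\qquad M=k^2\Lambda,\qquad\eta=2(2\Lambda\lambda\varepsilon)^{1/k}.
\]
Choose $\varepsilon$ to be a power of two so small that $M\sqrt\eta\le2^{-\kappa}$. Then choose $B$ so that $2^{1-B}\le\varepsilon$, and so that passing from $(u,U)$ to $(\tilde u,\tilde U)$ changes the values of $P$ and $Q_r$ by at most $\varepsilon^k/2$ whenever $P\in\mathcal P_r$ and $\|P\|\le R$. These choices are possible with $\log(1/\varepsilon)=O(k(\kappa+\log\Lambda))$ and $B=O(k\log(1/\varepsilon)+k^2b+\log(R\Gamma))$.

For each $r\le k$, the test computes a reduced basis of the lattice
\[
\big\{\big(P,\ \varepsilon^{-r}P(\tilde u,\tilde U)\big):P\in\mathcal P_r\big\}.
\]
It accepts if, for some $r$, a basis vector of length at most $\lambda$ satisfies $|Q_r(\tilde U)|\ge\varepsilon^{r-1}/(2\Lambda)$. By Proposition \ref{prop:LLL}, the running time is as claimed.

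For (a), a certificate gives a lattice vector of length at most $R+3/2\le2R$ with $|Q_r(\tilde U)|\ge\varepsilon^{r-1}/2$. By Lemma \ref{lem:lattice}(a), this vector is an integer combination of basis vectors of length at most $\lambda$. The absolute values of the coefficients sum to at most $\Gamma\lambda^\Gamma\le\Lambda$. Since $Q_r(\tilde U)$ is linear in $P$, one of these basis vectors makes the test accept.

For (b), let $P\in\mathcal P_r$ make the test accept. Then $\|P\|\le\lambda$ and $|P(\tilde u,\tilde U)|\le\lambda\varepsilon^r$. The monic polynomial $P(\cdot,\tilde U)/Q_r(\tilde U)$ has degree $r$, and its absolute value at $\tilde u$ is at most $2\Lambda\lambda\varepsilon\le1$. So $\tilde u$ is within $(2\Lambda\lambda\varepsilon)^{1/k}=\eta/2$ of one of its complex roots, and hence of the real part of that root. Also $|u-\tilde u|\le\varepsilon\le\eta/2$. For each $r$, there are at most $\Lambda$ polynomials with $\|P\|\le\lambda$. Those with $Q_r(\tilde U)\ne0$ have at most $k$ roots each, and these roots depend only on $\tilde U$. This gives at most $M$ numbers in all.
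\end{proof}

\section{Conclusion and discussion}

For smoothed signals and precise Rademacher measurements, we have shown that misspecification by itself does not force quadratic sample complexity. The link may have unknown real parameters, and it may be arbitrary on all but a small fraction of the samples. Any hardness result for this model must therefore use continuous noise, limited precision, signals with arithmetic structure, or links outside our classes.

The algorithms depend on very high precision, and we do not suggest that they are practical. They say nothing about one-bit measurements, continuous noise in every measurement, exactly admissible signals, or exactly Gaussian sampling vectors. In particular, they do not conflict with the reduction in \cite{BB}, and the conjecture of \cite{NWL} for general links is not refuted.

Two questions remain within our setting. The first is whether Theorem \ref{thm:exact} extends to curved branches, for which we have only the support and the estimate of Corollary \ref{cor:pca}. The second concerns families in which the inverse of the link depends nonlinearly on the unknown parameters. The simplest example is $f(t)=t^2+\gamma$ with $\gamma$ an unknown real number. We do not know whether $s^{2-c}$ measurements suffice in polynomial time for this link.

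\begin{thebibliography}{99}\small
\bibitem{ALPV} A. Ai, A. Lapanowski, Y. Plan and R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. \emph{Linear Algebra Appl.}, 2014.
\bibitem{AHSS} A. Andoni, D. Hsu, K. Shi and X. Sun. Correspondence retrieval. \emph{COLT}, 2017.
\bibitem{AV} G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. \emph{COLT}, 2023.
\bibitem{BB} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{CLM} T. Cai, X. Li and Z. Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. \emph{Ann. Statist.}, 2016.
\bibitem{CFJL} E. Cand\`es, Y. Fan, L. Janson and J. Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B}, 2018.
\bibitem{CWLYW} S. Chen, B. Wu, M. Lu, Z. Yang and T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
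\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\bibitem{GKZ} D. Gamarnik, E. K{\i}z{\i}lda\u{g} and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890.
\bibitem{IVW} M. Iwen, A. Viswanathan and Y. Wang. Robust sparse phase retrieval made easy. arXiv:1410.5295.
\bibitem{JH} G. Jagatap and C. Hegde. Sample-efficient algorithms for recovering structured signals from magnitude-only measurements. arXiv:1705.06412.
\bibitem{KLL} R. Kannan, A. K. Lenstra and L. Lov\'asz. Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. \emph{Math. Comp.}, 1988.
\bibitem{LLL} A. K. Lenstra, H. W. Lenstra and L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.}, 1982.
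\bibitem{LW} N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{MN} T. Mitsunaga and S. Nayar. Radiometric self calibration. \emph{CVPR}, 1999.
\bibitem{NWL} M. Neykov, Z. Wang and H. Liu. Agnostic estimation for misspecified phase retrieval models. \emph{NIPS}, 2016.
\bibitem{NS} P. Nguyen and J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. \emph{CRYPTO}, 1999.
\bibitem{SZB} M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem{ST} D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 2004.
\bibitem{Tan} Y. S. Tan. Sparse phase retrieval via sparse PCA despite model misspecification: a simplified and extended analysis. arXiv preprint, December 2017.
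\bibitem{WR} F. Wu and P. Rebeschini. Hadamard Wirtinger flow for sparse phase retrieval. \emph{AISTATS}, 2021.
\bibitem{XE} M. Xu and Y. C. Eldar. Deflection-optimal spectral design for diagonal screening in sparse phase retrieval initialization. arXiv:2606.21504.
\end{thebibliography}

\appendix

\section{Results on lattice reduction}\label{app:lattice}

We use one published result on lattices, together with two standard consequences.

\begin{proposition}[Lenstra, Lenstra and Lov\'asz \cite{LLL}]\label{prop:LLL}
Given a rational basis of a lattice of rank $r$, one can compute in polynomial time a \emph{reduced} basis $\bv_1,\ldots,\bv_r$. Its Gram--Schmidt vectors $\bv_j^*$ satisfy $\|\bv_i\|_2^2\le2^{j-1}\|\bv_j^*\|_2^2$ for all $i\le j$.
\end{proposition}

\begin{lemma}[Short basis vectors]\label{lem:lattice}
Let $\mathbf M$ be a rational matrix with $r$ columns. Let $\bv_1,\ldots,\bv_r$ be a reduced basis of the lattice $\{(\bq,\mathbf M\bq):\bq\in\Z^r\}$, and let $\Delta$ be its covolume.
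\begin{enumerate}
\item[(a)] A nonzero lattice vector $\bv$ with $2^{r/2}\|\bv\|_2\le\lambda$ is an integer combination of basis vectors of length at most $\lambda$, with coefficients bounded by $\lambda^r$.
\item[(b)] For $1\le D<r$, the vectors $\bv_1,\ldots,\bv_{r-D}$ have length at most $2^{r/2}\Delta^{1/D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Projection onto the $\bq$-part sends independent lattice vectors to independent integer vectors, and it does not increase volumes. So every independent family of lattice vectors spans a parallelepiped of volume at least $1$.

For (a), let $j$ be the last index whose coefficient in $\bv$ is nonzero. Then $\|\bv_j^*\|_2\le\|\bv\|_2$, so $\|\bv_i\|_2\le\lambda$ for $i\le j$. Replacing $\bv_i$ by $\bv$ multiplies the volume spanned by $\bv_1,\ldots,\bv_j$ by the absolute value of the $i$th coefficient. The new volume is at most $\lambda^j\le\lambda^r$ by Hadamard's inequality.

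For (b), we have $\prod_{j\ge i}\|\bv_j^*\|_2\le\Delta$, because $\prod_{j<i}\|\bv_j^*\|_2\ge1$. Hence some $j\ge i$ satisfies $\|\bv_j^*\|_2\le\Delta^{1/(r-i+1)}$. For $i\le r-D$, this is at most $\Delta^{1/D}$, and Proposition \ref{prop:LLL} gives the claim.
\end{proof}

\section{Recovery of the signal}\label{app:signal}

In both proofs, we analyze the procedure run on the true support $I$, and add the probability that $\hat I\ne I$. All vectors are restricted to $I$.

\begin{proof}[Proof of Corollary \ref{cor:pca}]
We compare with Gaussian sampling vectors, as in \cite{ALPV}. Condition on $\bx_*$, and put $\nu=\|\bar\bx\|_\infty$ and $\boldsymbol\Sigma=\E\,\mathcal T(y)(\ba\ba^T-\mathbf I_s)$. For a unit vector $\bu$, we have $\bu^T\boldsymbol\Sigma\bu=\E\Psi(\ba)$, where
\[
\Psi(\bz)=F(\ip{\bz,\bar\bx})(\ip{\bz,\bu}^2-1).
\]
At a standard Gaussian vector, $\Psi$ has mean $\mu\ip{\bu,\bar\bx}^2$ (see \cite[Lemma 4.1]{Tan}).

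Replace $F$ by its convolution with the $N(0,\rho^2)$ density, where $\rho\le1$. This changes both means by at most $CK\rho$. For $r=1,2,3$, the $r$th derivative of the smoothed function is bounded by $CK\rho^{1-r}$. The smoothed $\Psi$ therefore satisfies
\[
|\partial_j^3\Psi(\bz)|\le CK\rho^{-2}\big(|\bar x_j|^3+\bar x_j^2|u_j|+|\bar x_j|u_j^2\big)\big(1+\ip{\bz,\bu}^2\big).
\]
The first bracket sums over $j$ to at most $3\nu$. Now exchange the Rademacher coordinates for Gaussian ones, one at a time. Their first two moments agree, so Taylor's theorem bounds the total change in the mean by $CK\nu\rho^{-2}$. Taking $\rho=\nu^{1/3}$ gives
\[
\|\boldsymbol\Sigma-\mu\bar\bx\bar\bx^T\|\le CK\nu^{1/3}.
\]

The variables $\mathcal T(y)(\ip{\ba,\bu}^2-1)$ are subexponential with bounded norm. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^s$ points. With probability at least $1-\delta$, the empirical average is within $C\sqrt{(s+\log(1/\delta))/m'}$ of $\boldsymbol\Sigma$ in operator norm. Rounding adds $O(s2^{-B})$, which is absorbed because $\nu\ge s^{-1/2}$. The Davis--Kahan theorem completes the proof.
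\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Condition \eqref{ass:A} implies \eqref{ass:P} with $k=1$ and $p(y)=(y-\theta_0)/\theta$, after doubling $b$. So Theorem \ref{thm:main} finds $I$, except with probability $\delta/2$. Relabel its four smallest elements as $1,2,3,4$, and put $\hat\ba_i=(\ba_i,1)\in\R^{s+1}$. Call sample $i$ \emph{affine} if $y_i=\theta S_i+\theta_0$. We use the test with $k=1$ and $\kappa=\lceil C(m\log m+b+\log(1/\epsilon))\rceil$.

\emph{The algorithm.} Let
\[
J_1=\{i:a_{i1}=a_{i2}=1\},\qquad H_1=\{i:a_{i1}=1,\ a_{i2}=-1\},
\]
and define $J_2$ and $H_2$ in the same way using coordinates $3$ and $4$. An \emph{anchor} is an index $i\in J_1\cap J_2$ with $i\le\lceil16\alpha^{-1}\ln(8/\delta)\rceil$. For each anchor $i$, let $G_i$ consist of all $h\in J_r$, $r=1,2$, for which $\Test(y_h-y_i;(y_l)_{l\in H_r})$ accepts. If the vectors $\hat\ba_h$, $h\in G_i$, span $\R^{s+1}$, choose a basis among them. Solve $\ip{\hat\ba_h,(\bz,z_0)}=y_h$ on this basis, using the rounded measurements, and output $\bz$.

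The inverse of an invertible sign matrix of order $s+1$ has absolute row sums at most $R$. So errors of size $\rho$ in such a system change its solution by at most $R\rho$ in each coordinate.

\emph{Step 1: there are enough affine samples.} Condition on $\bx_*$. Consider a subcube obtained by fixing two coordinates, and an affine function that does not vanish identically on it. If the function is not constant on the subcube, choose a third coordinate on which it depends. Resample these two or three coordinates of $\ba$, which preserves its distribution. On the event in \eqref{ass:A}, the resulting sample is affine. Moreover, at least one of the at most eight outcomes lies in the subcube and makes the function nonzero.

It follows that each new sample enlarges the span of the affine samples in the subcube with probability at least $\alpha/8$, until this span is that of the whole subcube. By a Chernoff bound, this final span is reached for all four subcubes defining $J_1,H_1,J_2,H_2$, except with probability $\delta/8$. Resampling four coordinates shows in the same way that a sample is affine and in $J_1\cap J_2$ with probability at least $\alpha/16$. So an affine anchor exists, except with probability $\delta/8$.

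Let $i$ be an affine anchor, and let $h\in J_r$ be affine. The vector $\hat\ba_h-\hat\ba_i$ lies in the span of the affine samples in $H_r$. Cramer's rule gives an integer relation expressing this, of norm at most $R$. Pairing it with $(\theta\bx_*,\theta_0)$ yields
\[
q_0(y_h-y_i)+\sum_{l\in H_r}q_ly_l=0,\qquad q_0\ne0 .
\]
This is a certificate, so $h\in G_i$. Thus $G_i$ contains all affine samples in $J_1\cup J_2$. These span $\R^{s+1}$, and so the anchor $i$ produces an output.

For the remaining steps, condition on $\mathbf A$ and fix distinct $i,h\in J_1$. The case of $J_2$ is identical. Write $\bx_*=\bx'+\tau(\be_1+\be_2)$ as in Lemma \ref{lem:line}. Neither $S_h-S_i$ nor the measurements in $H_1$ depend on $\tau$.

\emph{Step 2: links with no parallel piece.} Suppose that $i$ is affine, that the test accepts $y_h-y_i$, and that $|y_h-\theta S_h-\theta_0|>2\sqrt\eta$. We have
\[
y_h-y_i=f_h(S_h)-\theta S_h+\theta(S_h-S_i)-\theta_0 .
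\]
By Proposition \ref{prop:test}(b), $|f_h(S_h)-\theta S_h-z|\le\eta$ for one of $M$ numbers $z$ that depend on neither $\tau$ nor $f_h$. This $z$ must satisfy $|z-\theta_0|\ge\sqrt\eta$. By \eqref{eq:parallel} and Lemma \ref{lem:line}, the event has probability at most $2^{s+2b}M\sqrt\eta\le2^{s+2b-\kappa}$.

Take a union bound over $i$, $h$ and $r$. Except with probability $\delta/8$, every affine anchor $i$ then satisfies $|y_h-\theta S_h-\theta_0|\le2\sqrt\eta$ for all $h\in G_i$. Its output obeys $\|\bz-\theta\bx_*\|_\infty\le3R\sqrt\eta$. This proves the first claim.

\emph{Step 3: convex links.} Let $f'$ be the right derivative of $f$. By convexity, $\tau\mapsto f(S_h)-f(S_i)$ is monotone and locally Lipschitz, with derivative $2(f'(S_h)-f'(S_i))$ almost everywhere. Consider the values of $\tau$ at which this function lies in a given interval of length $2\eta$, while $|f'(S_h)-f'(S_i)|>\sqrt\eta$. They form a set of measure at most $\sqrt\eta$.

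Now apply Proposition \ref{prop:test}(b), Lemma \ref{lem:line} and a union bound. Except with probability $\delta/8$, we have $|f'(S_h)-f'(S_i)|\le\sqrt\eta$ for every anchor $i$ and every $h\in G_i$. Since $f'$ is monotone, it follows that
\begin{equation}\label{eq:tangent}
|y_h-y_i-f'(S_i)(S_h-S_i)|\le2s\sqrt\eta,\qquad h\in G_i .
\end{equation}
So every output satisfies $\|\bz-f'(S_i)\bx_*\|_\infty\le3sR\sqrt\eta$. For an affine anchor, applying \eqref{eq:tangent} to a basis of affine samples also gives $\|f'(S_i)\bx_*-\theta\bx_*\|_\infty\le2sR\sqrt\eta$.

Put $\rho=5s^{3/2}R\sqrt\eta$. The longest output is within $\rho$ of a multiple of $\bx_*$, and its length is at least $|\theta|\|\bx_*\|_2-\rho$. By the density bound, $\|\bx_*\|_2\ge2^{-b-4}\delta$ except with probability $\delta/8$. After normalization, the longest output is therefore within $C2^{2b}\rho/\delta\le\epsilon$ of $\pm\bar\bx$. This proves the second claim.
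\end{proof}

\end{document}
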